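\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}

\title{\LARGE\bf Exact Transverse Contraction Criteria for Nonlinear\\ Hybrid Limit Cycles and Their Basins of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give linear matrix inequalities (LMI) that are necessary as well as sufficient for all solutions of a hybrid system starting in a given connected set to converge, through transversal jumps, to an exponentially stable limit cycle. Neither the cycle nor an invariant region has to be known. The unknown is a dual contraction metric that may change sign, and the set where it is positive definite is automatically invariant. Polynomial solutions exhaust the basin of attraction and certify every rate below the Floquet rate, even when the inequalities are imposed on a region containing unstable, non-hyperbolic or chaotic motion. Necessity on a prescribed region uses a backward uniqueness condition, which holds for all ordinary differential equations and for one-to-one impact laws. A scalar inequality in more variables is exact without that condition.
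\end{abstract}

\section{Introduction}

Walking machines, impact oscillators and switching circuits operate on periodic motions in which smooth evolution alternates with jumps. To rely on such a motion, one needs to know which initial states lead to it.

This paper concerns the following question: is there a convex test that succeeds exactly when every solution from a given set $K$ approaches one exponentially stable limit cycle?

When the cycle is known, its Poincar\'e map settles local stability. Regions of attraction can then be estimated with transverse Lyapunov functions \cite{Man} or by reachability analysis \cite{MHCT}. General results on existence and robustness of hybrid limit cycles are given in \cite{LLS}.

Contraction analysis, which for cycles goes back to Borg \cite{Borg}, does not need the cycle. Manchester and Slotine \cite{MS} expressed transverse contraction as an LMI in the inverse $W$ of the metric. Tang and Manchester \cite{TM} extended this to hybrid systems, and theirs is the theorem that we improve. It is a sufficient condition. It requires flat switching surfaces that are orthogonal to the flow in the metric, and it assumes that $K$ is forward invariant.

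Converse theorems are known in related settings. For smooth systems, Giesl \cite{Giesl} constructed a metric on the basin of a cycle with a rate arbitrarily close to the Floquet rate. Matveev and Pogromsky \cite{MP} characterized $d$-contraction on compact invariant sets and related $2$-contraction to orbital stability. Burden, Libby and Coogan \cite{BLC} characterized contraction of hybrid systems in all directions, a property that excludes autonomous limit cycles.

These results leave a gap even for smooth systems. The metric is sought on a set that already lies inside the basin, and the invariance of that set has to be proved separately, as is stated explicitly in \cite{WJ}. Adding a barrier function $w$ with $\dot w>\kappa w$ does not close the gap. A constant $\kappa$ forces $w$ to have the same sign on all periodic orbits, and an unknown function $\kappa(x)$ makes the problem bilinear. Convergent convex inner approximations exist for finite horizons \cite{KHJ}, for maximal invariant sets under an assumption on exit times \cite{OTH}, and for the basin of a known equilibrium \cite{JP}. They do not certify convergence to an unknown cycle.

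We drop the requirement that $W$ be positive definite, and add a small term $\eps\tr(W)I$ to the contraction inequalities. The results are as follows.
\begin{itemize}
\item The set where $W$ is positive definite is forward invariant, and each connected part of it is attracted to one limit cycle (Theorem \ref{th:suff}). Invariance, flatness and orthogonality are not assumed, and the resets may expand or lose rank.
\item Conversely, every compact subset of the basin is certified by a polynomial $W$, at every rate below the Floquet rate. The LMI may be posed on a region chosen without knowledge of the basin, provided that solutions within its limit set do not merge (Theorem \ref{th:nec}). A scalar certificate in more variables needs no such proviso (Theorem \ref{th:lift}).
\item The question above therefore has a positive answer (Theorem \ref{th:main}). For polynomial systems the test is a hierarchy of semidefinite programs, and with a linear objective it recovers the basin in volume (Theorem \ref{th:vol}).
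\end{itemize}
To our knowledge, the last two statements are new for ordinary differential equations as well.

Several ingredients are classical. Indefinite quadratic forms on tangent vectors appear in \cite{Lew} and, with constant inertia, in dominance theory \cite{FS}. Here the inertia changes from point to point. The closing argument of Lemma \ref{lem:close} follows ideas of Pliss and Katok \cite{Pliss,Katok}. Invariant directions for cone-preserving dynamics come from Birkhoff and Ruelle \cite{Birk,Ruelle}. Lemma \ref{lem:cost} uses Rosier's homogenization \cite{Rosier}, and rescaling a metric by a scalar function to absorb transients is also a step in \cite{Giesl}.

Section II sets up the problem. Section III states the contraction conditions and proves that they are sufficient. Section IV proves necessity and derives the convex programs. Section V gives examples, and Section VI concludes.

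\section{Preliminaries and Problem Formulation}

Let $n\ge2$. Let $f,g_i:\R^n\to\R^n$ and $c_i:\R^n\to\R$ be $C^1$, for $i$ in a finite, possibly empty, index set. Write $A=\partial f/\partial x$ and $z_i=\nabla c_i$, and let a prime denote transposition. Put
\begin{align*}
C&=\{x: c_i(x)\ge0\text{ for all }i\},\\
S_i&=\{x\in C: c_i(x)=0,\ z_i(x)'f(x)\le0\},
\end{align*}
and $S=\bigcup_iS_i$. We assume $g_i(S_i)\subset C$ and study
\begin{equation}\label{eq:sys}
\dot x=f(x)\ \ (x\in C\setminus S),\qquad x^+=g_i(x)\ \ (x\in S_i).
\end{equation}
Several continuous phases can be represented by disjoint pieces of $C$. The states before and after a jump both belong to the solution, and we regard them as different instants. A solution is \emph{complete} if it is defined for all $t\ge0$.

The \emph{singular set} $N\subset C$ consists of the zeros of $f$, the points lying in two of the sets $S_i$, and the points $x\in S_i$ with $z_i'f=0$ or $g_i(x)\in S$. It is closed. A solution is \emph{regular} if it avoids $N$. As in \cite{TM}, only regular solutions will be certified. On $S\setminus N$ the index $i$ is determined, and we omit it. There we define
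\begin{equation}\label{eq:G}
G(x)=\frac{\partial g}{\partial x}\Big(I-\frac{fz'}{z'f}\Big).
\end{equation}

We use the following standard consequences of the implicit function theorem (see, e.g., \cite{BLC,Kong}). Take a regular solution segment that ends in the interior of a flow arc. Solutions from nearby points of $C$ are regular, make the same jumps, and depend continuously on the initial state, as do their jump times. If the segment also starts in the interior of a flow arc, where necessarily all $c_i>0$, then the solution map $\Phi(x,t)$ is $C^1$ nearby. Its derivative $\partial_x\Phi$ is the transition matrix of
\begin{equation}\label{eq:var}
\dot\delta=A\delta,\qquad \delta^+=G\delta+f(g(x))\,\frac{z'\delta}{z'f}.
\end{equation}
The vector $f(x(t))$ is a solution of (\ref{eq:var}).

A \emph{cycle} $\Gamma$ is the orbit of a regular periodic solution, with any number of jumps per period $T$. Its \emph{rate} $\nu(\Gamma)$ is defined by letting $e^{-\nu(\Gamma)T}$ be the spectral radius of the linearized Poincar\'e map. We call $\Gamma$ \emph{stable} if $\nu(\Gamma)>0$; it is then exponentially orbitally stable. Its \emph{basin} $B(\Gamma)$ is the set of points whose solution is regular, complete and convergent to $\Gamma$. Basins of distinct stable cycles are disjoint and relatively open in $C$. In particular, there are at most countably many stable cycles.

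\begin{problem}\label{pr}
Given a nonempty compact connected set $K\subset C$ and $\lambda>0$, determine whether $K\subset B(\Gamma)$ for some cycle with $\nu(\Gamma)>\lambda$.
\end{problem}

Our inequalities are imposed on a compact set that need not be invariant.

\begin{definition}[Window]
A \emph{window} is a pair of compact sets $Y\subset X\subset C\setminus N$ such that every solution from $X$ stays in $X$ up to and including its first visit to $Y$, and forever if there is no such visit. It is \emph{clean} if no stable cycle contained in $X$ meets $Y$.
\end{definition}

A compact forward invariant set $X\subset C\setminus N$, with $Y=\emptyset$, is a clean window. Windows can also be written down directly from the data. Let $h(x)=\min\{\operatorname{dist}(x,N),1/(1+|x|)\}$, and for $r>0$ put
\begin{equation}\label{eq:std}
\begin{split}
X_r&=\{x\in C:h(x)\ge r\},\\
Y_r&=\{x\in C:h(x)=r\}\\
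&\qquad\cup\{x\in X_r\cap S:h(g(x))\le r\}.
\end{split}
\end{equation}
This window is clean unless $r=\min_\Gamma h$ for a stable cycle $\Gamma$. Hence it is clean for all but countably many $r$.

For a given window, let $D=\{x\in X\cap S:g(x)\in X\}$. Let $B_\lambda$ be the set of points of $X$ whose solution never meets $Y$ and converges to a cycle of rate greater than $\lambda$.

The compact set $g(D)$ is disjoint from $S$, so the jumps of solutions in $X$ are separated by a fixed positive time. A solution from $X$ that avoids $Y$ is therefore complete. Also, by extracting convergent jump times and states, any sequence of solutions in $X$ has a subsequence converging to a solution in $X$. This holds in either direction of time.

For comparison, we recall the hypotheses of \cite{TM}. On a compact forward invariant set $K\subset C\setminus N$ with flat switching surfaces, there is a metric $|\delta|_{M}^2=\delta'M(x)\delta$, $M\succ0$, such that:
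\begin{itemize}
\item[(T1)] $\frac{d}{dt}|\delta|_M\le-\lambda_0|\delta|_M$ along $\dot\delta=A\delta$ whenever $\delta'Mf=0$;
\item[(T2)] $\delta'Mf=0$ for all $\delta$ tangent to $S$;
\item[(T3)] $|\frac{\partial g}{\partial x}\delta|_{M(g(x))}\le|\delta|_{M(x)}$ for all $\delta$ tangent to $S$.
\end{itemize}
In (T3) we read their jump condition with the metric on the left evaluated after the jump.

Finally, we need the converse Lyapunov theorem of Cai, Teel and Goebel \cite{CTG}, \cite[Ch.~7]{GST}.

\smallskip\noindent\textit{Converse Lyapunov theorem.} Consider a system in $\R^d$ that may flow in a closed set along a continuous vector field. It may also jump from a closed set, by a locally bounded set-valued map with nonempty values and closed graph. Let $\cA$ be compact and Lyapunov stable. Let $\cO$ be the set of points from which every solution is bounded, and every solution with infinite duration or infinitely many jumps converges to $\cA$. Suppose $\cO$ contains a neighbourhood of $\cA$. Then $\cO$ is open, and there is a smooth $V:\cO\to[0,\infty)$ with compact sublevel sets and zero set $\cA$, such that $\dot V\le-V$ at flow points and $V(x^+)\le V(x)/e$ at jump points of $\cO$.

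\section{Contraction Conditions with a Sign-Indefinite Metric}

In this section we fix a window and numbers $\lambda,\eps>0$. Let
\[
F(x)=A(x)+\lambda\Big(I-2\frac{ff'}{f'f}\Big),
\]
and for symmetric matrices $E$ define
\begin{align*}
\cL_xE&=F(x)E+EF(x)'+\eps\tr(E)I,\\
\cJ_xE&=G(x)EG(x)'+\eps\tr(E)I.
\end{align*}
We usually omit the subscript $x$. A dot on a function of the state denotes its derivative along the vector field.

\begin{condition}[Indefinite metric condition]\label{cond:W}
The symmetric $C^1$ matrix function $W$ satisfies
\begin{align}
\dot W-\cL W&\succ0&&\text{on }X,\label{eq:flow}\\
W\circ g-\cJ W&\succ0&&\text{on }D,\label{eq:jump}\\
\tr W&<0&&\text{on }Y.\label{eq:exit}
\end{align}
\end{condition}

These inequalities are linear in $W$ and contain no multipliers. The certified region is
\[
R(W)=\{x\in X:W(x)\succ0\}.
\]

Along a solution in $X$, let $\Psi(t,s)$ be the transition matrix of $\dot\delta=F\delta$, $\delta^+=G\delta$. Let $\cT(t,s)$ be the transition operator of the \emph{comparison system}
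\begin{equation}\label{eq:E}
\dot E=\cL E,\qquad E^+=\cJ E.
\end{equation}
Throughout, $E(t)$ denotes a solution of (\ref{eq:E}) with nonzero positive semidefinite initial value. Let $\Pi(x)$ be the orthogonal projection onto $f(x)^\perp$.

\begin{lemma}\label{lem:comp}
Along every solution in $X$ the following hold.
\begin{enumerate}
\item[(a)] $\cT(t,s)$ preserves positive semidefiniteness and positive definiteness, and $E(t)\succeq\Psi(t,s)E(s)\Psi(t,s)'$. If $\dot Z\succ\cL Z$ and $Z^+\succ\cJ Z$, then $Z(t)\succ\cT(t,s)Z(s)$ for $t>s$.
\item[(b)] There are $b,\kappa>0$, depending only on $X,\lambda,\eps$, with
\begin{gather*}
|\log\tr E(t)-\log\tr E(s)|\le b(1+t-s),\\
E(t)\succeq\kappa\tr(E(t))I\quad\text{for }t\ge1.
\end{gather*}
\item[(c)] $\Psi(t,s)$ sends $f(x(s))$ to $e^{-\lambda(t-s)}f(x(t))$ if no jump intervenes, and to $0$ otherwise. For $s,t$ interior to flow arcs,
\[
\Pi(x(t))\Psi(t,s)=e^{\lambda(t-s)}\Pi(x(t))\,\partial_x\Phi(x(s),t-s).
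\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Between jumps, $\Psi$ is invertible and
\begin{multline}\label{eq:voc}
E(t)=\Psi(t,s)E(s)\Psi(t,s)'\\
+\eps\int_s^t\tr(E(\sigma))\,\Psi(t,\sigma)\Psi(t,\sigma)'\,d\sigma.
\end{multline}
Picard iteration of (\ref{eq:voc}) produces only positive semidefinite terms. Together with the form of $\cJ$, this gives the first sentence. The second follows by variation of constants.

(b) For $E\succeq0$ we have $|\tr\cL E|\le(2\|F\|+n\eps)\tr E$ and
\[
n\eps\tr E\le\tr\cJ E\le(\|G\|^2+n\eps)\tr E.
\]
Since jumps are separated in time, the first bound follows. If there is no jump in $[t-1,t]$, the second bound follows from the first and the integral in (\ref{eq:voc}). Otherwise $E^+\succeq\eps\tr(E)I$ at the last jump, and we use the first term in (\ref{eq:voc}).

(c) We have $Ff=Af-\lambda f$ and $Gf=0$. Modulo the direction of the vector field, $F$ agrees with $A+\lambda I$, and $G$ agrees with the jump matrix in (\ref{eq:var}). Both linear systems preserve that direction, so they induce the same maps on the quotient, up to the factor $e^{\lambda(t-s)}$.
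\end{proof}

For a cycle $\Gamma\subset X$ of period $T$, let $\cM=\cT(T,0)$, based at an interior point of a flow arc. By (\ref{eq:voc}) and Lemma \ref{lem:comp}(a), $\cM$ maps nonzero positive semidefinite matrices to positive definite ones. Brouwer's theorem gives an eigenvector $E_\Gamma\succ0$. Every symmetric matrix lies between two multiples of $E_\Gamma$, so the eigenvalue is the spectral radius of $\cM$. We denote it by $\mu_\eps(\Gamma)$.

\begin{lemma}\label{lem:mu}
(a) $\mu_\eps(\Gamma)$ is strictly increasing in $\eps$. Its limit as $\eps\downarrow0$ is less than $1$ if and only if $\nu(\Gamma)>\lambda$.

(b) Along a solution in $X$ that converges to $\Gamma$,
\[
t^{-1}\log\tr E(t)\to T^{-1}\log\mu_\eps(\Gamma).
\]
\end{lemma}

\begin{proof}
(a) Let $\tilde\eps>\eps$. The solution of (\ref{eq:E}) with parameter $\tilde\eps$ and initial value $E_\Gamma$ satisfies the strict inequalities of Lemma \ref{lem:comp}(a) for the parameter $\eps$. Hence its monodromy operator satisfies $\tilde{\cM}E_\Gamma\succ\mu_\eps E_\Gamma$, which gives $\mu_{\tilde\eps}>\mu_\eps$.

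By continuity, the limit is the squared spectral radius of $\Psi(T,0)$. By Lemma \ref{lem:comp}(c), this matrix has one eigenvalue $e^{-\lambda T}$ or $0$. Its other eigenvalues are $e^{\lambda T}$ times those of the linearized Poincar\'e map.

(b) Cut the solution into laps with a small section through the base point. The lap times tend to $T$, and the lap operators $\cM_k$ tend to $\cM$. For any $\eta>0$ and all large $k$,
\[
(1-\eta)\mu_\eps E_\Gamma\preceq\cM_kE_\Gamma\preceq(1+\eta)\mu_\eps E_\Gamma.
\]
Since the $\cM_k$ preserve order, Lemma \ref{lem:comp}(b) gives the limit.
\end{proof}

In particular, $\mu_\eps(\Gamma)\le1$ implies $\nu(\Gamma)>\lambda$. The next lemma is used for both sufficiency and necessity.

\begin{lemma}\label{lem:close}
Only finitely many cycles in $X$ have $\mu_\eps\le1$. Every complete solution in $X$ along which some $E(t)$ is bounded converges to one of them.
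\end{lemma}

\begin{proof}
Choose $\tau\in(0,1/4]$ so that jumps in $X$ are at least $2\tau$ apart, and $L\ge1$ so that $\kappa^{-1/2}e^{-\lambda L}\le1/8$. Take a complete solution with $E(t)$ bounded. Choose times $t_k\ge1$, each at distance at least $\tau$ from all jump times, with $t_{k+1}-t_k\in[L,L+1]$. Put
\[
x_k=x(t_k),\quad e_k=\sqrt{\tr E(t_k)},\quad H_k=x_k+f(x_k)^\perp.
\]
Following solutions defines a local map $\Theta_k:H_k\to H_{k+1}$ with $\Theta_k(x_k)=x_{k+1}$. Its derivative at $x_k$ is the restriction of $\Pi(x_{k+1})\partial_x\Phi$. Lemma \ref{lem:comp}(a,b) gives $\kappa e_k^2\|\Psi(t_{k+1},t_k)\|^2\le e_{k+1}^2$. Hence, by Lemma \ref{lem:comp}(c),
\[
\|D\Theta_k(x_k)\|\le e_{k+1}/(8e_k).
\]

A limit of such segments, each prolonged by $\tau$ at both ends, is again a solution segment in $X$. So all possible pairs $(x_k,t_{k+1}-t_k)$ lie in a compact set near which $\Phi$ is $C^1$. Moreover, $e_{k+1}/e_k$ has a positive lower bound by Lemma \ref{lem:comp}(b). By uniform continuity there is $\rho>0$, depending only on $X,\lambda,\eps$, with two properties:
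\begin{itemize}
\item $\Theta_k$ is defined by regular solutions on the closed disc $U_k\subset H_k$ of radius $\rho$ about $x_k$, and has Lipschitz constant at most $e_{k+1}/(4e_k)$ there;
\item the projection $\pi_k$ onto $H_k$ along short flow arcs is defined and $2$-Lipschitz on the ball of radius $\rho$ about $x_k$.
\end{itemize}

Since $2^{-k}e_k\to0$, infinitely many indices $k$ satisfy $2^{-j}e_j\le2^{-k}e_k$ for all $j\ge k$. For such $k$, induction on $j$ shows that $\Theta_{j-1}\circ\dots\circ\Theta_k$ is defined on $U_k$, with Lipschitz constant at most
\[
4^{k-j}e_j/e_k\le2^{k-j}.
\]
By compactness, two such indices satisfy $j\ge k+3$ and $|x_j-x_k|\le\rho/8$. Then $\pi_k\circ\Theta_{j-1}\circ\dots\circ\Theta_k$ maps $U_k$ into itself with Lipschitz constant $1/4$.

This map moves each point forward along its own solution, so its fixed point lies on a cycle $\Gamma$. Its derivative there is a power of the linearized Poincar\'e map, so $\Gamma$ is stable. Further, $B(\Gamma)$ contains $U_k$, and hence the ball of radius $\rho/2$ about $x_k$. Thus our solution converges to $\Gamma$, so $\Gamma\subset X$, and $\mu_\eps(\Gamma)\le1$ by Lemma \ref{lem:mu}(b).

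Finally, along any cycle in $X$ with $\mu_\eps\le1$, the solution of (\ref{eq:E}) from $E_\Gamma$ is bounded. Its basin therefore contains a ball of radius $\rho/2$ centred in $X$. Basins are disjoint and $X$ is bounded, so there are finitely many such cycles.
\end{proof}

\begin{theorem}[Sufficiency]\label{th:suff}
Let $W$ satisfy Condition \ref{cond:W}. Then $R(W)$ is forward invariant and contained in $B_\lambda$. It contains finitely many cycles, and every solution from $R(W)$ converges to one of them. All solutions from a connected subset of $R(W)$ converge to the same cycle.
\end{theorem}

\begin{proof}
Let $x(0)\in R(W)$ and $E(0)=W(x(0))$. While the solution stays in $X$, Lemma \ref{lem:comp}(a) gives
\[
W(x(t))\succeq E(t)\succ0.
\]
By (\ref{eq:exit}), the solution has no first visit to $Y$. So it is complete and stays in $R(W)$. Since $W$ is bounded on $X$, so is $E(t)$. By Lemmas \ref{lem:close} and \ref{lem:mu}, the solution converges to one of finitely many cycles $\Gamma$, each of rate greater than $\lambda$.

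By continuity, $W\succeq0$ on $\Gamma$. Applying Lemma \ref{lem:comp}(a) over one period from any $p\in\Gamma$ gives $W(p)\succ\cT(T,0)W(p)\succeq0$, so $\Gamma\subset R(W)$. The last claim holds because the basins are disjoint and relatively open.
\end{proof}

\section{Exact Convex Criteria for Limit Cycle Stability in Hybrid Systems}

We now construct certificates. The difficulty is that (\ref{eq:flow}) and (\ref{eq:jump}) must also hold outside the basin, where the dynamics are arbitrary. There, Lemma \ref{lem:close} shows that the comparison system is unbounded. We convert this growth into a negative definite solution of the inequalities, and join it to a positive definite solution inside the basin.

\begin{lemma}\label{lem:cost}
Consider a system in $\R^d$ that may flow along $f_0$ in a compact set $X_0$, and jump by $g_0$ from a compact set $D_0\subset X_0$. Assume that $f_0,g_0$ are continuous and that jumps are separated by a fixed positive time. Let $\ell$ and $m$ be continuous on $X_0$ and $D_0$ respectively. Suppose that the cost
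\[
J(t)=\int_0^t\ell\,ds+\sum_{\text{jumps up to }t}m
\]
is unbounded below along every complete solution. Then some smooth $u:\R^d\to\R$ satisfies
\[
\dot u+\ell<0\text{ on }X_0,\qquad u\circ g_0-u+m<0\text{ on }D_0.
\]
\end{lemma}

\begin{proof}
There is $\Lambda$ such that every solution of duration $\Lambda$ has $J\le-1$ at some instant. Otherwise the Arzel\`a--Ascoli theorem would give a complete solution with $J\ge-1$ throughout. Splitting solutions at such instants gives $J(t)\le a-t/\Lambda$, with $a$ independent of the solution.

Append a scalar state with $\dot\xi=\ell\xi$ and $\xi^+=e^m\xi$, so that $\xi(t)=e^{J(t)}\xi(0)$. The converse Lyapunov theorem applies to the set $(X_0\cup g_0(D_0))\times\{0\}$, with $\cO=\R^{d+1}$, and gives a function $V(x,\xi)$.

Let $\eta$ be smooth, with $\eta=0$ on $[0,1]$, $\eta'>0$ on $(1,2)$ and $\eta=1$ on $[2,\infty)$. Define
\[
v(x)=\int_0^\infty\eta(V(x,\xi))\,\xi^{-2}\,d\xi.
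\]
Near $X_0\cup g_0(D_0)$, the factor $\eta(V)$ vanishes for small $\xi$ and equals $1$ for large $\xi$, uniformly in $x$. So $v$ is smooth and positive there.

On $X_0$ we have $\partial_xV\,f_0\le-V-\ell\xi\,\partial_\xi V$. Integration by parts gives
\[
\dot v<-\ell\int_0^\infty\partial_\xi[\eta(V)]\,\xi^{-1}d\xi=-\ell v.
\]
On $D_0$, a change of variable gives
\begin{align*}
e^mv(g_0(x))&=\int_0^\infty\eta(V(g_0(x),e^m\xi))\,\xi^{-2}d\xi\\
&\le\int_0^\infty\eta(V(x,\xi)/e)\,\xi^{-2}d\xi<v(x).
\end{align*}
Take $u=\log v$, extended to $\R^d$ with a cutoff.
\end{proof}

Fix a clean window and $\lambda>0$. Call $\eps>0$ \emph{admissible} if no cycle in $X$ has $\mu_\eps=1$. By Lemma \ref{lem:mu}(a), only stable cycles can exclude a value of $\eps$, and each excludes at most one. So all but countably many $\eps$ are admissible.

Let $\cA$ be the union of the finitely many cycles in $X$ with $\mu_\eps<1$. Let $B_{\lambda,\eps}$ be the set of points of $X$ whose solution avoids $Y$ and converges to $\cA$. By Lemma \ref{lem:mu}(a), these sets increase to $B_\lambda$ as $\eps\downarrow0$.

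\begin{lemma}\label{lem:cut}
Let $K\subset B_\lambda$ be compact. For every sufficiently small admissible $\eps$, there are compact sets $X_1,X_2$ with
\[
\cA\subset X_1\subset B_{\lambda,\eps},\qquad X\setminus B_{\lambda,\eps}\subset X_2\subset X\setminus\cA,
\]
and a smooth $\chi:\R^n\to[0,1]$, such that:
\begin{enumerate}
\item[(a)] $\chi=1$ on $K\cup(X\setminus X_2)$, and $\chi=0$ on $X\setminus X_1$;
\item[(b)] $\dot\chi\ge0$ on $X$, and $\chi\circ g\ge\chi$ on $D$;
\item[(c)] $\tr E(t)$ tends to zero along complete solutions in $X_1$, and is unbounded along complete solutions in $X_2$.
\end{enumerate}
Moreover, $X\setminus B_{\lambda,\eps}$ is compact.
\end{lemma}

\begin{proof}
Consider the system that flows in $X$, jumps by $g$ from $D$, and may also make the trivial jump $x^+=x$ from $Y$. The set $\cA$ consists of finitely many stable cycles, and it misses $Y$ because the window is clean. So the converse Lyapunov theorem applies to $\cA$ and gives $V$ on an open set $\cO$.

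A solution that meets $Y$ can jump there forever. Hence $\cO\cap X=B_{\lambda,\eps}$. These sets are therefore relatively open in $X$, and they contain $K$ for all small $\eps$.

Choose $a>0$ with $V<a$ on $K$. Let $\chi$ be a smooth nonincreasing function of $V$, equal to $1$ where $V\le a$ and to $0$ where $V\ge a+1$. Extend it by zero outside $\cO$. Put
\[
X_1=X\cap\{V\le a+1\},\qquad X_2=X\setminus\{V<a\}.
\]
(If $\cA=\emptyset$, take $\chi=0$, $X_1=\emptyset$ and $X_2=X$.) Then (a) and (b) hold.

The first part of (c) is Lemma \ref{lem:mu}(b). If $E(t)$ were bounded along a complete solution in $X_2$, that solution would converge to $\cA$, by Lemma \ref{lem:close} and admissibility. This is impossible, since $X_2$ is compact and misses $\cA$.
\end{proof}

We first give a certificate that works for all reset maps. Let $\Delta=\{P\succeq0:\tr P=1\}$, and put
\[
\phi(x,P)=\tr\cL_xP,\qquad\psi(x,P)=\tr\cJ_xP>0.
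\]
The \emph{lifted system} on $X\times\Delta$ consists of (\ref{eq:sys}) and
\begin{equation}\label{eq:lift}
\dot P=\cL_xP-\phi P,\qquad P^+=\cJ_xP/\psi.
\end{equation}
Its solutions are $P=E/\tr E$ with $E(0)=P(0)$, and
\begin{equation}\label{eq:logtr}
\log\tr E(t)=\int_0^t\phi\,ds+\sum_{\text{jumps up to }t}\log\psi.
\end{equation}
For a function $w(x,P)$, let $\dot w$ be its derivative along the lifted system and $w^+$ its value after a jump.

\begin{theorem}[Arbitrary resets]\label{th:lift}
Let the window be clean and let $K\subset X$ be compact. If, for some $\eps>0$, a $C^1$ function $w$ satisfies
\begin{equation}\label{eq:w}
\begin{aligned}
\dot w&>\phi w\ \text{ on }X\times\Delta,&\quad w&<0\ \text{ on }Y\times\Delta,\\
w^+&>\psi w\ \text{ on }D\times\Delta,& w&>0\ \text{ on }K\times\Delta,
\end{aligned}
\end{equation}
then $K\subset B_\lambda$. Conversely, if $K\subset B_\lambda$, then (\ref{eq:w}) has a polynomial solution for every sufficiently small admissible $\eps$.
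\end{theorem}

\begin{proof}
By (\ref{eq:logtr}) and (\ref{eq:w}), the ratio $w/\tr E$ increases along lifted solutions. A solution from $K\times\Delta$ therefore keeps $w>0$ and avoids $Y\times\Delta$. Also $\tr E(t)\le\max_{X\times\Delta}w/w(x(0),P(0))$. Lemmas \ref{lem:close} and \ref{lem:mu} give $K\subset B_\lambda$.

For the converse, take $\chi,X_1,X_2$ from Lemma \ref{lem:cut}. Apply Lemma \ref{lem:cost} to the lifted system over $X_1$ with costs $(\phi,\log\psi)$, and over $X_2$ with costs $(-\phi,-\log\psi)$. Its hypothesis holds by (\ref{eq:logtr}) and Lemma \ref{lem:cut}(c). From the resulting functions $u_1,u_2$, form $w_1=e^{-u_1}$ and $w_2=e^{u_2}$. These are positive everywhere and satisfy
\begin{equation}\label{eq:w12}
\begin{aligned}
\dot w_1&>\phi w_1,&w_1^+&>\psi w_1&&\text{over }X_1,\\
\dot w_2&<\phi w_2,&w_2^+&<\psi w_2&&\text{over }X_2,
\end{aligned}
\end{equation}
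where the jump inequalities hold over $D\cap X_1$ and $D\cap X_2$.

Put $w=\chi w_1-(1-\chi)w_2$. Then
\begin{align}
\dot w-\phi w={}&\chi(\dot w_1-\phi w_1)+(1-\chi)(\phi w_2-\dot w_2)\nonumber\\
&+\dot\chi\,(w_1+w_2),\label{eq:glue1}\\
w^+-\psi w={}&\chi(w_1^+-\psi w_1)+(1-\chi)(\psi w_2-w_2^+)\nonumber\\
&+(\chi\circ g-\chi)(w_1^++w_2^+).\label{eq:glue2}
\end{align}
Both are positive by (\ref{eq:w12}) and Lemma \ref{lem:cut}(a,b). Also $w=w_1$ over $K$, and $w=-w_2$ over $Y$. The inequalities are strict and hold on compact sets, so they survive $C^1$ approximation of $w$ by a polynomial.
\end{proof}

To return to an $n\times n$ metric, we express $P$ as a function of $x$ on the limit set. Let $\Omega$ be the closure of the union of the $\omega$-limit sets of all complete solutions in $X$. Taking limits of time shifts shows that every point of $\Omega$ lies on a solution in $\Omega$ defined for all real times. In particular, $\Omega$ is forward invariant.

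\begin{condition}[Unique pasts]\label{cond:past}
Each point of $\Omega$ is the end point of only one solution in $\Omega$ defined on $(-\infty,0]$.
\end{condition}

This condition holds in each of the following cases.
\begin{itemize}
\item There are no jumps.
\item The reset $g$ is one-to-one on $S\setminus N$ and takes values in $\{\min_ic_i=0\}$, as for an invertible impact law. Indeed, at $g(x)\notin S$ every active $c_i$ is strictly increasing, so no flow arc in $C$ ends there.
\item $\Omega$ is a finite union of cycles, stable or not. The resets may then be arbitrary.
\end{itemize}

\begin{theorem}[Necessity]\label{th:nec}
Let the window be clean and satisfy Condition \ref{cond:past}. Let $K\subset B_\lambda$ be compact. For every sufficiently small admissible $\eps$, there is a polynomial $W$ that satisfies Condition \ref{cond:W}, with $W\succ0$ on $K$ and $W\prec0$ on $X\setminus B_\lambda$.
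\end{theorem}

\begin{proof}
Take $\chi,X_1,X_2,w_1,w_2$ as above. A complete solution in $X$ either converges to $\cA$ or stays in the compact set $X\setminus B_{\lambda,\eps}$. Hence $\Omega$ is the disjoint union of the compact sets $\Omega_1=\cA$ and $\Omega_2=\Omega\cap X_2$. Complete solutions in $X_j$ converge to $\Omega_j$.

\emph{Step 1: a solution on $\Omega$.} We use Birkhoff's theorem \cite{Birk}: a linear map of a cone into itself, whose image has diameter $d<\infty$ in Hilbert's projective metric, contracts that metric by the factor $\tanh(d/4)$. By Lemma \ref{lem:comp}(b), this applies to all operators $\cT(s+1,s)$ with one value of $d$.

For $x\in\Omega$, form the sets $\cT(0,-k)\Delta$ along the past of $x$, normalized to trace one. They are nested and compact, and they shrink to a single matrix $P(x)\succ0$. Since pasts are unique, the graph of $P$ is invariant under the lifted system.

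The graph is also closed. Indeed, suppose $(x_k,P(x_k))\to(x,Q)$. A subsequence of the lifted pasts converges to a lifted past of $(x,Q)$ lying over $\Omega$. By Condition \ref{cond:past} it lies over the past of $x$, so $Q=P(x)$. Thus $P$ is continuous.

Define $Z_*(x)=w_j(x,P(x))P(x)$ on $\Omega_j$. This is continuous and positive definite, and its derivative along flow arcs is a continuous function on $\Omega$. By (\ref{eq:lift}),
\begin{equation}\label{eq:Z}
\begin{split}
\dot Z_*-\cL Z_*&=(\dot w_j-\phi w_j)P,\\
Z_*\circ g-\cJ Z_*&=(w_j^+-\psi w_j)\,P\circ g,
\end{split}
\end{equation}
on $\Omega_j$ and $\Omega_j\cap D$ respectively. By (\ref{eq:w12}), both expressions are positive definite for $j=1$ and negative definite for $j=2$.

\emph{Step 2: smoothing.} Let $\varphi_t$ be the flow of $f$. The compact sets $\Omega\cap S$ and $g(\Omega\cap S)$ are disjoint. Choose a smooth $\beta:\R^n\to[0,1]$ equal to $1$ near the first and to $0$ near the second. For small $\sigma>0$, each point of $\Omega\cap\operatorname{supp}\beta$ ends a flow arc of duration $\sigma$ in $\Omega$. Likewise, each point of $\Omega\cap\operatorname{supp}(1-\beta)$ starts one.

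Choose a symmetric polynomial matrix $\tilde Z$ within $\sigma^2$ of $Z_*$ on $\Omega$, and put
\[
Z=\frac{\beta}{\sigma}\int_{-\sigma}^0\tilde Z\circ\varphi_t\,dt+\frac{1-\beta}{\sigma}\int_0^\sigma\tilde Z\circ\varphi_t\,dt.
\]
This is $C^1$ near $\Omega$. On the part of $\Omega$ where it is used, each of the two averages tends uniformly to $Z_*$ as $\sigma\to0$. Its derivative along $f$ is within $2\sigma$ of a difference quotient of $Z_*$, and so tends uniformly to $\dot Z_*$. The term containing $\dot\beta$ multiplies the difference of the two averages, and tends to zero.

Hence, for small $\sigma$, we have $Z\succ0$ on $\Omega$, and the left sides of (\ref{eq:Z}) keep their signs when $Z$ replaces $Z_*$. Interpolating with $I$ away from $\Omega$, we may take $Z$ to be $C^1$ and positive definite on $\R^n$.

\emph{Step 3: rescaling.} Let $\ell_1,\ell_2$ on $X$, and $m_1,m_2$ on $D$, be the smallest functions for which
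\begin{gather*}
-\ell_2Z\preceq\cL Z-\dot Z\preceq\ell_1Z,\\
e^{-m_2}\,Z\circ g\preceq\cJ Z\preceq e^{m_1}\,Z\circ g.
\end{gather*}
They are finite and continuous, because $Z\succ0$ and $\cJ Z\succ0$. By Step 2, $\ell_j<0$ on $\Omega_j$ and $m_j<0$ on $\Omega_j\cap D$. So the cost built from $(\ell_j,m_j)$ tends to $-\infty$ along each complete solution in $X_j$.

Let $\hat u_j$ be the function given by Lemma \ref{lem:cost} on $X_j$. Put $W_1=e^{-\hat u_1}Z$ and $W_2=e^{\hat u_2}Z$. On $X_1$ and $D\cap X_1$ respectively,
\begin{gather*}
\dot W_1-\cL W_1\succeq-(\dot{\hat u}_1+\ell_1)W_1\succ0,\\
W_1\circ g-\cJ W_1\succeq(e^{-\hat u_1\circ g}-e^{m_1-\hat u_1})\,Z\circ g\succ0.
\end{gather*}
On $X_2$ and $D\cap X_2$ respectively,
\begin{gather*}
\cL W_2-\dot W_2\succeq-(\dot{\hat u}_2+\ell_2)W_2\succ0,\\
\cJ W_2-W_2\circ g\succeq(e^{\hat u_2-m_2}-e^{\hat u_2\circ g})\,Z\circ g\succ0.
\end{gather*}

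\emph{Step 4: joining.} Put
\begin{equation}\label{eq:Wglue}
W=\chi W_1-(1-\chi)W_2.
\end{equation}
The identities (\ref{eq:glue1}) and (\ref{eq:glue2}) hold with $W_j,\cL,\cJ$ in place of $w_j,\phi,\psi$. They give (\ref{eq:flow}) and (\ref{eq:jump}). We have $W\succ0$ on $K$. We have $W\prec0$ on the compact set $X\setminus B_{\lambda,\eps}$, which contains $Y$ and $X\setminus B_\lambda$. Polynomial approximation in $C^1$ preserves all these inequalities.
\end{proof}

The trace term cannot be omitted. Consider $\dot\theta=1$, $\dot p=0$, $\dot q=-pq$, with $\theta$ reset from $1$ to $0$. Take any window containing the cycles $q=0$, $0\le p\le1$. If $\eps=0$ and $0<\lambda\le1$, then (\ref{eq:flow}) and (\ref{eq:jump}) make the entry $W_{qq}$ increase strictly around the cycle $p=\lambda$. So the LMI with $\eps=0$ has no solution.

We can now answer Problem \ref{pr}.

\begin{theorem}[Exact convex criterion]\label{th:main}
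Let $K\subset C$ be nonempty, compact and connected, and let $\lambda>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $K\subset B(\Gamma)$ for a cycle $\Gamma$ with $\nu(\Gamma)>\lambda$.
\item[(ii)] For some window and some $\eps>0$, a polynomial $W$ satisfies Condition \ref{cond:W} and $K\subset R(W)$.
\item[(iii)] For some $r,\eps>0$, we have $K\subset X_r$, and a polynomial $w$ satisfies (\ref{eq:w}) on the window (\ref{eq:std}).
\end{enumerate}
If (i) holds, then (iii) holds for every sufficiently small $r$ outside a countable set and, given $r$, every sufficiently small admissible $\eps$. The same is true of (ii) on those windows (\ref{eq:std}) that satisfy Condition \ref{cond:past}. In particular, the supremum of the certifiable $\lambda$ is exactly $\nu(\Gamma)$.
\end{theorem}

\begin{proof}
By Theorems \ref{th:suff} and \ref{th:lift}, either (ii) or (iii) implies that $K$ is covered by basins of cycles of rate greater than $\lambda$. These are disjoint and relatively open, so (i) follows.

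Assume (i). Let $X_*$ be the union of $\Gamma$ and all solutions from $K$. Convergence to $\Gamma$ is uniform on $K$, by stability and compactness. Together with continuous dependence, this shows that $X_*$ is compact. It is forward invariant and misses $N$. So $(X_*,\emptyset)$ is a clean window with $\Omega=\Gamma$, and Theorem \ref{th:nec} gives (ii).

For $r<\min_{X_*}h$, solutions from $K$ stay in $X_r\setminus Y_r$. Thus $K\subset B_\lambda$ for the window (\ref{eq:std}), which is clean for all but countably many $r$. Theorems \ref{th:lift} and \ref{th:nec} give the remaining claims.
\end{proof}

Suppose that $f,g_i,c_i$ are polynomial, and that $K$ and the window are semialgebraic, as (\ref{eq:std}) then is. After clearing positive denominators, each inequality says that a polynomial matrix is positive definite on a compact semialgebraic set. Such a set is a finite union of sets $\{p_1\ge0,\dots,p_k\ge0\}$ \cite[Thm.~2.7.2]{BCR}, and we may include $a-|x|^2$ among the $p_j$ for a large $a$.

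On such a set, every positive definite polynomial matrix equals $\eta I+\Sigma_0+\sum_jp_j\Sigma_j$, with $\eta>0$ and sum-of-squares matrices $\Sigma_j$ \cite{SH}. For fixed $\lambda$, $\eps$, window and degree, the search for the certificate and these matrices is a single semidefinite program. Whenever a polynomial certificate exists, this program is feasible at all sufficiently high degrees. The same holds for the next problem, which needs no initial set.

\begin{theorem}[Recovery of the basin]\label{th:vol}
Let the window be clean and satisfy Condition \ref{cond:past}. Let $v_\eps$ be the supremum of $\int_Xq\,dx$ over polynomials $W$ and $q$ such that Condition \ref{cond:W} holds and
\[
q<1,\qquad qI\prec W\qquad\text{on }X.
\]
Every feasible pair has $R(W)\subset B_\lambda$ and $\vol R(W)\ge\int_Xq\,dx$. Moreover, $v_\eps\to\vol B_\lambda$ as $\eps\downarrow0$ through admissible values.
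\end{theorem}

\begin{proof}
On $X$, the polynomial $q$ is at most the indicator function of $R(W)$. With Theorem \ref{th:suff}, this gives the first claim and $v_\eps\le\vol B_\lambda$.

Let $K\subset B_\lambda$ be compact, let $\eps$ be small and admissible, and let $\eta>0$. In (\ref{eq:Wglue}), the functions $W_1$ and $W_2$ may be multiplied by independent positive constants. We may therefore assume $W_1\succeq2I$ and $W_2\preceq\eta I$ on $X$. A close polynomial approximation then has $W\succeq I$ on $K$ and $W\succeq-2\eta I$ on $X$.

Let $q_0$ be the minimum of $1$ and the least eigenvalue of $W$. Choose a polynomial $q$ with $q_0-\eta<q<q_0$ on $X$. The pair $(W,q)$ is feasible, and $\int_Xq\,dx\ge\vol K-3\eta\vol X$. Hence $v_\eps\ge\vol K$. Inner regularity of Lebesgue measure completes the proof.
\end{proof}

Lastly, the new criterion covers every case certified in \cite{TM}.

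\begin{proposition}
If (T1)--(T3) hold on $K$, then for each $\lambda\in(0,\lambda_0)$ and some $\eps>0$, Condition \ref{cond:W} has a polynomial solution on the window $(K,\emptyset)$ with $R(W)=K$.
\end{proposition}

\begin{proof}
Along (\ref{eq:var}), the quantity $\min_a|\delta+af|_M$ decays at rate $\lambda_0$ during flow, by (T1). At a jump the minimizer is tangent to $S$ by (T2), so the quantity does not increase, by (T3).

By Lemma \ref{lem:comp}(c), $\Psi$ is block triangular with respect to $f$ and $f^\perp$. Its diagonal blocks decay uniformly, at rates $\lambda$ and $\lambda_0-\lambda$, and it is bounded over unit time intervals. So $\Psi$ decays exponentially, uniformly over solutions. Fix $L$ with $\|\Psi(s+L,s)\|\le1/2$. For small $\eps$ we then have $\cT(s+L,s)I\preceq I$ along every solution, so every $E(t)$ is bounded.

By Lemma \ref{lem:close}, $B_\lambda=K$ and $\Omega$ is a finite union of cycles. Theorem \ref{th:nec} applies.
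\end{proof}

\section{Application Examples}

Our first example can be checked by hand. Let $x=(\theta,y)$, $C=\{0\le\theta\le1\}$, $f=(1,0)'$ and $g(1,y)=(0,y^2)$. Take the window
\[
X=[0,1]\times[-2,2],\qquad Y=\{1\}\times\{\sqrt2\le|y|\le2\}.
\]
It is not invariant, and it contains the unstable cycle $y=1$. No metric satisfying (T1)--(T3) exists on it. Here $F=\operatorname{diag}(-\lambda,\lambda)$ and $G=\operatorname{diag}(0,2y)$. Let
\[
W=\operatorname{diag}\Big(\frac{1+\theta}{10},\ \frac12-y^2+\frac{\theta}{10}\Big).
\]
Then $\dot W=I/10$, and at $\theta=1$,
\[
W\circ g-GWG'=\operatorname{diag}\Big(\frac1{10},\ 3\Big(y^2-\frac25\Big)^2+\frac1{50}\Big).
\]
On $X$ we have $W_{22}\le3/5$ and $\tr W\le4/5$, and on $Y$ we have $\tr W\le-6/5$. So Condition \ref{cond:W} holds with $\lambda=\eps=1/100$. By Theorem \ref{th:suff}, the region $y^2<1/2+\theta/10$ is invariant and is attracted to one limit cycle.

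Our second example is the rimless wheel studied in \cite{TM}, with slope $\gamma$ and half-angle $\alpha$ between spokes, where $0<\gamma<\alpha<\pi/4$. In normalized time,
\[
\dot\theta=\omega,\qquad\dot\omega=\sin\theta,\qquad|\theta-\gamma|\le\alpha.
\]
Forward and backward impacts act by
\[
(\gamma\pm\alpha,\omega)\mapsto(\gamma\mp\alpha,\omega\cos2\alpha),\qquad\pm\omega\ge0.
\]
The singular set consists of the three points $(0,0)$ and $(\gamma\pm\alpha,0)$. The reset is one-to-one and lands on the boundary of $C$, so Condition \ref{cond:past} holds on every window.

Over a forward step, the post-impact speed obeys
\[
\omega^2\mapsto\cos^2(2\alpha)\,(\omega^2+4\sin\alpha\sin\gamma).
\]
The fixed point $\omega_*^2=4\cot^2(2\alpha)\sin\alpha\sin\gamma$ gives a cycle $\Gamma$ when $\omega_*^2>2(1-\cos(\alpha-\gamma))$. If $T$ is its period, its rate is $\nu=-2T^{-1}\log\cos2\alpha$.

By Theorem \ref{th:nec}, every compact subset of $B(\Gamma)$ is certified by a polynomial $W$, for every $\lambda<\nu$. This includes any states of the basin that first roll uphill. The window (\ref{eq:std}) only removes large velocities and small discs about the three singular points, so no boundary curve for the region has to be supplied. This is an existence statement, and we report no numerical experiments.

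\section{Conclusion}

We have shown that transverse contraction gives an exact convex test for convergence of regular solutions to a hybrid limit cycle, once the dual metric is allowed to change sign. One matrix function then supplies both the contraction estimate and the invariant region. Polynomial certificates approach the true rate and the whole basin, without any hyperbolicity assumption on the remaining dynamics.

Three matters are left open. We give no bound on the degree of the certificate or on how small $\eps$ must be. On a prescribed window whose limit set has merging solutions, we have proved necessity only for the lifted inequalities (\ref{eq:w}). Solutions that graze a switching surface, or strike two at once, are not certified.

\end{document}
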